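# Sensitivity-Based Distributed Model Predictive Control with Local Branching: Global Near-Optimality and Stability from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sensitivity-based distributed model predictive control (DMPC) for nonlinear continuous-time networks with input constraints, bounded degree, uniformly smooth data and quadratic cost bounds. The central optimal control problem may be nonconvex. The sensitivity iteration is extended by a finite branching at those agents that lie close to a large initial state. Let the horizon be arbitrary but fixed, and let the initial state have bounded agent components and squared norm at most $E\ge1$. From a cold start, the algorithm then reaches the globally optimal cost up to a factor $1+\varepsilon$ in $O(E\log(2E/\varepsilon))$ neighbor-to-neighbor rounds, independently of the number of agents. This order is optimal for $E\ge3$ and small $\varepsilon\le E^{-2}$. If the terminal cost is a local control Lyapunov function, a fixed number of rounds per sampling step gives exponential stability on the entire level set certified for globally optimal central MPC. Neither unique minimizers, a differentiable optimal cost nor a Lipschitz feedback law are needed. Message sizes and local work are bounded independently of the network size, but these bounds are very large.

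## 1 Introduction

The standard stability theory of model predictive control (MPC) presumes that an optimal control problem (OCP) is solved to global optimality at each sampling instant. In cooperative distributed MPC (DMPC), this task falls to a network of agents that know only their own models and can exchange a limited number of messages. For nonlinear systems this raises two difficulties. The iteration has to be stopped early, and it may approach a stationary point that is not a global minimizer.

The first difficulty has been studied extensively. Bestler and Graichen [2] prove stability for the alternating direction method of multipliers, assuming that it converges linearly. Stomberg et al. [3] obtain local exponential stability for decentralized real-time iterations that start near a regular global minimizer. Stewart et al. [4] dispense with optimality, but need a feasible initial plan and a plant-wide model.

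Sensitivity-based methods [5] coordinate the agents through first-order information on the costs of their neighbors. The starting point of this paper is the result of Pierer von Esch, Völz and Graichen [1, Theorems 2 and 3]. They show exponential stability for a sufficiently tight stopping criterion or sufficiently many iterations, under the following restrictions:

- The horizon lies below a threshold $T_{\max}$.
- The minimizer is unique, the optimal cost is twice continuously differentiable, and the feedback laws are Lipschitz.
- The domain of attraction $\Gamma_\alpha$ of central MPC is replaced by a smaller level set.
- For a fixed iteration number, the initial optimization error is bounded by a prescribed value.

Their thresholds also depend on the number of agents. Later work establishes local convergence for static nonconvex programs [6], also under strong coupling [7], and local stability under asynchronous execution [8]. The latter result again requires a short horizon and an initial guess near the optimum.

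A separate line of research explains why the effort need not grow with the network. Sensitivities decay exponentially with graph distance under second-order and regularity conditions [9], and truncated controllers are near-optimal for linear dynamics [10, 11]. Grüne and Sperl [12] prove spatial decay for a nonlinear problem with decoupled dynamics, quadratic costs and one perturbed node. Global optimality has been approached through a distributed approximation of the Hamilton–Jacobi–Bellman equation of the whole network [13]. We are not aware of a scheme that attains global near-optimality for coupled nonlinear dynamics with a size-independent number of rounds.

This contribution gives such a scheme for initial states of bounded norm and uses it to remove all four restrictions above. The key observation is that, for these states, the nonconvexity that matters is confined to a bounded number of agents, which can identify themselves locally. They branch over finitely many alternatives, and the sensitivity iteration does the rest. An example shows that the algorithm of [1] cannot give the same guarantee, so a modification is necessary. A second example shows that the number of rounds has the optimal order at high accuracy.

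Several tools are borrowed. Enumerating a few nonconvex directions and solving convex subproblems goes back at least to Vavasis [14]. The localization proof adapts the comparison argument for minimizers of variational integrals [15]. We also use the chattering construction [16], the weighted norms of waveform relaxation [17], the terminal region arguments of [18, 19], and the indistinguishability principle for local algorithms [20].

Section 2 states the problem and Section 3 the algorithm. Section 4 contains the convergence and stability results, Section 5 the two examples, and Section 6 the conclusions.

The Euclidean norm is written as $|\cdot|$, and $\mathcal B(0,r)$ is a closed ball. For functions on $[0,T]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$, and $\|\cdot\|_\infty$ to $L_\infty$. A pair $w=(\xi,u)$ of initial state and input has the norm $\|w\|^2=|\xi|^2+\|u\|^2$. Its part belonging to agent $i$ is $w_i$, and $w_A$ results from setting all parts outside the set $A$ to zero. The graph distance is $d(i,j)$, with the convention $\vartheta^\infty=0$ for $0<\vartheta<1$.

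## 2 Problem statement and MPC strategy

### 2.1 System class

The agents $i\in\mathcal V=\{1,\dots,N\}$ are the vertices of an undirected graph with neighborhoods $\mathcal N_i$. As in [1], dynamics and costs are neighbor-affine:

$$\dot x_i=f_i(x_i,u_i,x_{\mathcal N_i})=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad u_i\in\mathbb U_i, \tag{1}$$

$$l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j),\qquad l=\sum_i l_i,\qquad V=\sum_iV_i(x_i). \tag{2}$$

One-directional couplings are included by setting terms to zero. The stacked system is $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb U=\prod_i\mathbb U_i$ and $f(0,0)=0$. Agent $i$ knows its own state, its own functions and the coupling terms $f_{ji},l_{ji}$. In one *round*, each agent sends one message to each neighbor.

**Assumption 1.**

(a) Every agent has at most $\nu$ neighbors, where $\nu\ge2$, and its state and input dimensions are at most $\bar n$. The sets $\mathbb U_i$ are compact and convex with $\mathcal B(0,1/B)\subset\mathbb U_i\subset\mathcal B(0,B)$.

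(b) All terms in (1) and (2) are twice continuously differentiable. For all states and admissible inputs, their second derivatives and the first derivatives of $f_{ii},f_{ij}$ are bounded by $L$. The second derivatives of the cost terms share a modulus of continuity $\omega$ at the origin.

(c) There are positive constants such that, on $\mathbb R^n\times\mathbb U$,

$$m_l(|x|^2+|u|^2)\le l(x,u)\le M_l(|x|^2+|u|^2),\qquad m_V|x|^2\le V(x)\le M_V|x|^2. \tag{3}$$

A constant is called *structural* if it depends only on the horizon $T$ and on the bounds in Assumption 1. In particular, it does not depend on $N$. The letters $C,c>0$ denote structural constants whose values may change between occurrences. We may suppose that every term in (1) and (2), and the gradient of every cost term, vanishes at the origin. Subtracting these Taylor terms leaves $f$, $l$ and $V$ unchanged.

### 2.2 Central optimal control problem and domain of attraction

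Let $\mathcal U=\prod_i\mathcal U_i$ be the set of measurable inputs on $[0,T]$ with values in $\mathbb U$. The central OCP is

$$J^*(\xi)=\inf_{u\in\mathcal U}J(\xi,u),\qquad J(\xi,u)=V(x(T))+\int_0^Tl(x,u)\,d\tau, \tag{4}$$

where $x$ solves (1) with $x(0)=\xi$. The infimum need not be attained. For a horizon $s$ we write $J_s$ and $J_s^*$. Let $\Delta t\in(0,T)$ be the sampling time. Appendix F shows that, for all $\xi$ and $u$,

$$m_J|\xi|^2\le J^*(\xi)\le M_J|\xi|^2,\qquad \int_0^{\Delta t}l(x,u)\,d\tau\ge aJ^*(\xi),\qquad a=c\,\Delta t\le1. \tag{5}$$

The constants $m_J,M_J,c$ are structural and do not depend on $B$.

**Assumption 2.** There is $\beta>0$ such that every $x\in\Omega_\beta=\{V\le\beta\}$ admits some $u\in\mathbb U$ with $\nabla V(x)^{\mathsf T}f(x,u)+l(x,u)\le0$.

Under this control Lyapunov condition, the certified domain of attraction of optimal central MPC is [18, 19]

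$$\Gamma_\alpha=\{\xi:J^*(\xi)\le\alpha\},\qquad \alpha=\beta\Big(1+\frac{m_l}{M_V}T\Big). \tag{6}$$

Reference [1] prints $m_V$ in this formula. Since $m_V$ can be decreased at will, we read this as a misprint.

With the Hamiltonian $H=l+\lambda^{\mathsf T}f$, the adjoint state and the gradient of $J$ with respect to $w_i=(\xi_i,u_i)$ are given by the standard formulas

$$-\dot\lambda=\partial_xH,\qquad\lambda(T)=\nabla V(x(T)),\qquad\nabla_iJ(w)=\big(\lambda_i(0),\,\partial_{u_i}H\big). \tag{7}$$

Note that $\partial_{u_i}H$ involves only $(x_i,u_i,\lambda_i)$. The initial states considered below belong to

$$\mathbb X=\{\xi:|\xi_i|\le B\text{ for all }i\},\qquad\mathbb X_E=\{\xi\in\mathbb X:|\xi|^2\le E\},\qquad E\ge1.$$

## 3 Distributed solution via sensitivities and local branching

### 3.1 Local input cells

The construction uses parameters $\eta,\rho,\delta>0$ and $R_0,M\in\mathbb N$, which are fixed offline. Agent $i$ is *excited* if

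$$\sum_{j:\,d(i,j)\le R_0}|\xi_j|^2>\eta, \tag{8}$$

and *quiet* otherwise. The corresponding sets of agents are $\mathcal H$ and $\mathcal Q$. A graph ball of radius $R_0$ contains at most $\nu^{R_0+1}$ agents, so summing (8) over $\mathcal H$ gives

$$|\mathcal H|\le\nu^{R_0+1}|\xi|^2/\eta. \tag{9}$$

Each agent is given finitely many closed convex subsets of $\mathcal U_i$, called *cells*. A quiet agent has the single cell $\{u_i\in\mathcal U_i:\|u_i\|_\infty\le\rho\}$. An excited agent takes a $(\delta/B)$-net $Z_i\subset\mathbb U_i$ with $|Z_i|\le(C/\delta)^{\bar n}$ and uses one of two constructions.

**Case G (general systems).** The cells are the singletons $\{v\}$, where $v$ takes values in $Z_i$ and is constant on each of $\lceil1/\delta\rceil^2|Z_i|$ equal subintervals of $[0,T]$.

**Case A (input-affine systems).** Fewer cells suffice if all $f_{ii}$ are affine in $u_i$ and $\partial^2_{u_i}l_{ii}\succeq m_uI$ with $m_u>0$, which then counts as structural. Divide $[0,T]$ into $M$ equal blocks. For each assignment of points of $Z_i$ to the blocks, one cell consists of all $u_i\in\mathcal U_i$ with these block means. Its intersection with $\{\|u_i\|_\infty\le\rho\}$ is a further cell if it is nonempty.

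A *branch* $\sigma$ selects one cell for each excited agent. It defines a product set $\mathcal K(\sigma)=\prod_i\mathcal K_i$, and $\Pi_i$ denotes the $L_2$ projection onto $\mathcal K_i$.

### 3.2 Sensitivity-based algorithm with branching

On a branch, the agents start from $x^0=\lambda^0=0$ and $u_i^0=\Pi_i0$. For $q=1,2,\dots$ they compute

$$u_i^q=\Pi_i\big(u_i^{q-1}-\gamma\,\partial_{u_i}H(x_i^{q-1},u_i^{q-1},\lambda_i^{q-1})\big), \tag{10a}$$

$$\dot x_i^q=f_i(x_i^q,u_i^q,x_{\mathcal N_i}^{q-1}),\qquad x_i^q(0)=\xi_i, \tag{10b}$$

$$-\dot\lambda_i^q=\partial_{x_i}l_i+(\partial_{x_i}f_i)^{\mathsf T}\lambda_i^q+\sum_{j\in\mathcal N_i}g_{ji}^{q-1},\qquad\lambda_i^q(T)=\nabla V_i(x_i^q(T)). \tag{10c}$$

The derivatives in (10c) are evaluated at the arguments of (10b), and

$$g_{ji}^{q-1}=\partial_{x_i}l_{ji}(x_j^{q-1},x_i^{q-1})+\partial_{x_i}f_{ji}(x_j^{q-1},x_i^{q-1})^{\mathsf T}\lambda_j^{q-1}$$

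is the sensitivity of [1]. Thus (10) is the iteration of [1] with the exact local minimization replaced by one projected gradient step of length $\gamma$.

**Algorithm 1** (with integers $q_2\ge q_1\ge1$, $q_2\ge R_0$ and $D$).

1. Forward the numbers $|\xi_j|^2$, together with the agent names, for $R_0$ rounds and evaluate (8).
2. For $q=1,\dots,q_2$ and all branches in parallel, perform (10) and send $(x_i^q,\lambda_i^q)$ to the neighbors. For $q>q_1$, replace (10a) by $u_i^q=u_i^{q-1}$.
3. For all branches, evaluate
$$\hat J_i(\sigma)=V_i(x_i^{q_2}(T))+\int_0^Tl_i(x_i^{q_2},u_i^{q_1},x_{\mathcal N_i}^{q_2})\,d\tau .$$
4. The agents within distance $q_2$ of $\mathcal H$ induce a subgraph, whose components are called *clusters*. Forward the tables $\hat J_i$ inside each cluster for $D$ rounds.
5. Each cluster member selects the lexicographically first choice of cells in its cluster that minimizes the sum of these tables. Every agent returns the corresponding input $u_i^{q_1}$.

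No global knowledge of $\mathcal H$ is required. The $q$-th iterate of agent $i$ depends only on the cells chosen within distance $q-1$, and $\hat J_i$ only on those within distance $q_2$. The agent stores a table indexed by these choices and learns the index set from the tables it receives. Agents outside all clusters have a single entry.

At time $t_k=k\Delta t$, Algorithm 1 is run with $\xi=x_k:=x(t_k)$, and its output $u$ is applied as

$$u_{\rm cl}(t_k+\tau)=u(\tau),\qquad\tau\in[0,\Delta t). \tag{11}$$

No information is carried over between sampling steps. As in [1], the time for computation and communication is neglected.

## 4 DMPC stability analysis without convexity

The analysis first shows that one branch is strongly convex and almost globally optimal. This yields a global cost guarantee for Algorithm 1, from which stability follows.

### 4.1 Preliminaries for the nonconvex case

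Assumption 1 is in force throughout this section. Let $\kappa_{ij}=(4\nu)^{-d(i,j)}$ and $[w]_i=\sum_j\kappa_{ij}\|w_j\|$, with the same notation for stacked vectors. At most $\nu^k$ agents have distance $k$ from $i$, so

$$\sum_{j:\,d(i,j)\ge s}\kappa_{ij}\le2\cdot2^{-s},\qquad s\in\mathbb N_0. \tag{12}$$

**Lemma 1.** Let $w,w'\in\mathbb X\times\mathcal U$ have the states $x,x'$ and adjoint states $\lambda,\lambda'$. Then $|x_i|,|\dot x_i|,|\lambda_i|\le C$ and

$$\|x_i-x_i'\|_\infty+\|\lambda_i-\lambda_i'\|_\infty+\|\nabla_iJ(w)-\nabla_iJ(w')\|\le C[w-w']_i. \tag{13}$$

The stacked quantities satisfy the same bound with $C\|w-w'\|$ on the right. If $\xi=\xi'$, then also

$$\|x_i-x_i'\|_\infty\le C\sum_j\kappa_{ij}\|e_j\|_\infty,\qquad e_j(t)=\int_0^t\big(f_{jj}(x_j,u_j)-f_{jj}(x_j,u_j')\big)d\tau. \tag{14}$$

*Proof.* See Appendix A. ∎

The next lemma shows that almost optimal inputs can be taken small wherever the initial state is small on a large enough neighborhood.

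**Lemma 2.** There are structural constants $C_0\ge1$ and $\vartheta\in(0,1)$ such that, for every $\xi\in\mathbb X$, the infimum (4) is approached by inputs $\bar u\in\mathcal U$ with

$$\|\bar u_i\|_\infty^2\le C_0\sum_j\vartheta^{d(i,j)}|\xi_j|^2\qquad\text{for all }i. \tag{15}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** There are structural constants $\eta,\rho,M,m,c$ and, for each $E\ge1$, a radius $R_0\le C\log(2E)$ with the following property. If $\varepsilon\in(0,1]$ and $\delta=c\,\varepsilon\nu^{-R_0}$, then every $\xi\in\mathbb X_E$ has a branch $\bar\sigma$ such that $J(\xi,\cdot)$ is $m$-strongly convex on $\mathcal K(\bar\sigma)$ and

$$\min_{u\in\mathcal K(\bar\sigma)}J(\xi,u)\le(1+\varepsilon/4)\,J^*(\xi).$$

*Proof.* See Appendix C. ∎

The agents do not know $\bar\sigma$, and the iteration need not converge on the other branches. It suffices that the costs of those branches are evaluated accurately.

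**Lemma 4.** There are structural constants $\gamma>0$ and $p\in(0,1)$ such that, on the branch $\bar\sigma$,

$$J(\xi,u^{q_1})\le(1+Cp^{q_1})\min_{u\in\mathcal K(\bar\sigma)}J(\xi,u), \tag{16}$$

and, on every branch $\sigma$,

$$\Big|\sum_i\hat J_i(\sigma)-J(\xi,u^{q_1})\Big|\le C^{q_1}2^{-(q_2-q_1)}\big(|\xi|^2+|\mathcal H|\big). \tag{17}$$

*Proof.* See Appendix D. ∎

### 4.2 Global near-optimality with a fixed number of rounds

**Theorem 1.** Suppose that Assumption 1 holds, and let $T>0$, $E\ge1$ and $\varepsilon\in(0,1]$. The parameters of Algorithm 1 can be chosen from $E$, $\varepsilon$ and structural constants such that, for every $\xi\in\mathbb X_E$, the output $u\in\mathcal U$ satisfies

$$J(\xi,u)\le(1+\varepsilon)J^*(\xi) \tag{18}$$

after at most $CE\log(2E/\varepsilon)$ rounds. The number of branches is at most $\exp\big((2E/\varepsilon)^C\big)$ in Case G and at most $(2/\varepsilon)^{(2E)^C}$ in Case A.

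*Proof.* Take the parameters of Lemmas 3 and 4. Choose $q_1\le C\log(2/\varepsilon)$ such that the factor in (16) is at most $1+\varepsilon/5$. The branch $\bar\sigma$ then produces an input of cost at most $(1+\varepsilon/2)J^*(\xi)$. By (5) and (9),

$$|\xi|^2+|\mathcal H|\le(2E)^CJ^*(\xi).$$

Hence there is $q_2\ge\max\{q_1,R_0\}$ with $q_2\le C\log(2E/\varepsilon)$ for which the error (17) is at most $\varepsilon J^*(\xi)/4$. Every branch that minimizes $\sum_i\hat J_i$ therefore satisfies (18).

We show that Steps 4 and 5 find such a branch. If $\hat J_i$ depends on the cell of an excited agent $j$, then $d(i,j)\le q_2$. A shortest path from $i$ to $j$ stays within distance $q_2$ of $j$, so both agents belong to the same cluster. The minimization thus separates exactly over the clusters.

To bound their diameters, take a maximal set $\mathcal P\subset\mathcal H$ with pairwise distances larger than $2R_0$. The balls of radius $R_0$ around its elements are disjoint, so (8) gives $|\mathcal P|\le E/\eta$. Every excited agent is joined to $\mathcal P$ by a path of length at most $2R_0$, and this path stays within distance $R_0\le q_2$ of $\mathcal H$. Every cluster member is therefore joined to $\mathcal P$ inside its cluster in at most $3q_2$ steps. A shortest path inside a cluster contains at most $6q_2+1$ vertices that are joined in this way to the same element of $\mathcal P$. Consequently,

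$$D=\lceil E/\eta\rceil(6q_2+1)$$

rounds deliver all tables of a cluster to all its members. The total $R_0+q_2+D$ has the stated order.

Finally, $|\mathcal H|\le(2E)^C$ and $1/\delta\le(2E)^C/\varepsilon$. An excited agent has $|Z_i|^{\lceil1/\delta\rceil^2|Z_i|}$ cells in Case G and at most $2|Z_i|^M$ cells in Case A. This gives the bounds on the number of branches. ∎

A cluster has at most $|\mathcal H|\nu^{q_2+1}$ members. The number of table entries that an agent stores, computes or sends is therefore also bounded independently of $N$.

### 4.3 Closed-loop stability with a fixed number of rounds

In [1], the closed loop is compared with the optimal trajectory by a Taylor expansion of $J^*$. The next lemma compares costs only. It therefore needs no smoothness of $J^*$ and holds up to the boundary of $\Gamma_\alpha$.

**Lemma 5.** Suppose that Assumptions 1 and 2 hold. Then

$$J_s^*(\zeta)\le V(\zeta)\qquad\text{for all }\zeta\in\Omega_\beta,\ s\ge0. \tag{19}$$

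If $\xi\in\Gamma_\alpha$ and $u\in\mathcal U$ satisfy (18), then

$$J^*(x(\Delta t))+\int_0^{\Delta t}l(x,u)\,d\tau\le(1+K\varepsilon)J^*(\xi),\qquad K=1+\frac{C}{T-\Delta t}. \tag{20}$$

*Proof.* See Appendix E. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $T>0$, $\Delta t\in(0,T)$ and $\theta\in(0,1)$ be arbitrary. Algorithm 1 can be parameterized to use at most

$$C_\beta\log\frac{T^2}{\theta\,\Delta t\,(T-\Delta t)}$$

rounds per sampling step, where $C_\beta$ depends only on $\beta$ and structural constants, such that the following holds under the control law (11). For every $x_0\in\Gamma_\alpha$, all $x_k$ lie in $\Gamma_\alpha$, and

$$J^*(x_{k+1})\le\big(1-(1-\theta)a\big)J^*(x_k),\qquad|x(t)|\le Ce^{-(1-\theta)ct}|x_0|, \tag{21}$$

$$\int_0^\infty l(x,u_{\rm cl})\,dt\le\frac{J^*(x_0)}{1-\theta}. \tag{22}$$

In particular, the origin is exponentially stable and attracts all of $\Gamma_\alpha$.

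*Proof.* Put $E=\max\{1,\alpha/m_J\}$ and enlarge $B$, if necessary, so that $B^2\ge E$. This preserves Assumption 1 and (5), and gives $\Gamma_\alpha\subset\mathbb X_E$. Apply Theorem 1 with $\varepsilon=\theta a/K$, which yields the bound on the rounds.

If $x_k\in\Gamma_\alpha$, then (20) and (5) give

$$J^*(x_{k+1})\le J^*(x_k)-(1-\theta)\int_{t_k}^{t_{k+1}}l(x,u_{\rm cl})\,dt. \tag{23}$$

By induction, all $x_k$ lie in $\Gamma_\alpha$. Summing (23) proves (22), and a second use of (5) proves the first part of (21). Since $a=c\Delta t$, it follows that $J^*(x_k)\le e^{-(1-\theta)ct_k}J^*(x_0)$.

The input computed at $t_k$ satisfies $m_l\|u\|^2\le2J^*(x_k)$. Gronwall's inequality therefore gives $|x(t)|\le C|x_k|$ on $[t_k,t_{k+1}]$. Together with (5), this proves the second part of (21). ∎

As $\theta\to0$, the estimates tend to those of globally optimal central MPC. The distance between the closed loop and any optimal prediction on $[t_k,t_{k+1}]$ is at most $C|x_k|$, so it decays exponentially as well. Branching occurs only during a transient. Once $J^*(x_k)\le m_J\eta$, no agent is excited and each message is one pair of trajectories, as in [1].

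Since the horizon is unrestricted, it can be used to enlarge the domain of attraction.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. Let $\mathbb K$ be a compact set of states, each of which can be steered asymptotically to the origin by an admissible input. Then $\mathbb K\subset\Gamma_\alpha$ for all sufficiently large $T$, so Theorem 2 applies on $\mathbb K$.

*Proof.* Each point of $\mathbb K$ can be steered into the interior of $\Omega_\beta$ in finite time. The same input does so, with bounded cost, for a neighborhood of that point. A finite subcover and (19) bound $J_T^*$ on $\mathbb K$ uniformly for large $T$, whereas $\alpha\to\infty$ by (6). ∎

**Remark 1.** For a single network, the global bounds in Assumption 1(b) do not narrow the setting of [1], where the data are $C^2$, solutions do not escape in finite time, and $\Gamma_\alpha$ is compact. For a forward complete system with inputs in a compact set, the states reachable from a compact set in bounded time form a bounded set [21]. Choose $\bar B$ with $m_V\bar B^2>\beta$ that exceeds the norm of all states reachable from $\Gamma_\alpha$ within time $2T$.

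Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one on $\mathcal B(0,\bar B)$. Replace every state argument $x_i$ by $\chi(x_i)x_i$. Add $(1-\chi(x_i)^2)|x_i|^2$ to $l_{ii}$ and $V_i$, with the weights $m_l$ and $m_V$, respectively. The new data satisfy Assumption 1, and neither $\Omega_\beta$ nor Assumption 2 is affected. Trajectories and costs are unchanged for initial states in $\Gamma_\alpha$ and for their successors. By induction over $k$, the conclusions of Theorem 2 hold for the original system.

Independence of $N$ refers to families of networks that share $\beta$ and the bounds in Assumption 1.

## 5 Analytical examples

### 5.1 A stationary point inside the domain of attraction

Let agent 1 have the state $(x_1,y)$ and agent 2 the state $x_2$, with $|u_i|\le1$ and

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot y=-\sin y-\sin x_1\sin x_2 .$$

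Take $l=x_1^2+x_2^2+y^2+u_1^2+u_2^2$ and $V=2(x_1^2+x_2^2+y^2)$. Assumption 1 holds. For $u_i=-x_i$,

$$\dot V+l=-2(x_1^2+x_2^2)-4y\sin x_1\sin x_2-4y\sin y+y^2\le0$$

on the unit ball, so Assumption 2 holds with $\beta=2$.

Consider the state $\xi$ with $x_1=x_2=0$ and $y=\pi$. Apply $u_1=u_2=1$ on $[0,1]$, $u_1=u_2=-1$ on $[1,2]$, and zero afterwards. Then $x_i(2)=0$, and comparison with the equilibrium $y=\pi$ gives $\pi-4\le y(2)<\pi$. The state therefore tends to the origin. By Corollary 1, $\xi\in\Gamma_\alpha$ for all large $T$, and Algorithm 1 stabilizes it.

Now run the algorithm of [1] with its proposed initialization $x^0\equiv\xi$. Since $x_2^0\equiv0$, agent 1 cannot influence $y$, and the unique solution of its local OCP is $u_1=0$. Since $x_1^0\equiv0$, the sensitivity $g_{12}$ vanishes and agent 2 chooses $u_2=0$. All later iterates coincide with the first one, so the stopping criterion is met for every tolerance. The warm start reproduces this situation, and the closed loop stays at $\xi$ forever.

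Hence Theorem 2 is false for the unmodified algorithm, whatever the number of iterations.

### 5.2 Required number of communication rounds

The factor $E$ in Theorem 1 arises from the agreement within a cluster. It is unavoidable, because agents with two nearly equivalent plans can pass a decision along a chain without attenuation.

**Theorem 3.** There are fixed values of the bounds in Assumption 1, with $T=1$, and constants $c,\varepsilon_0>0$ such that the following holds. For all $E\ge3$ and $0<\varepsilon\le\min\{\varepsilon_0,E^{-2}\}$, there is a path network on which every deterministic algorithm that achieves (18) on $\mathbb X_E$ needs at least $cE\log(1/\varepsilon)$ rounds. The network satisfies Assumption 1, and Assumption 2 for every $\beta$. The bound holds even if messages are unlimited and every agent knows the whole model.

*Proof.* Consider agents $i=0,\dots,PR$ with $R\ge2$, dynamics $\dot x_i=-x_i+u_i$, $\dot y_i=-y_i$, constraints $|u_i|\le1$, and

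$$l=\sum_i\big(u_i^2+x_i^2+y_i^2+\Lambda\sin^2(y_i)(1+\cos x_i)\big)-\tfrac14\sum_{i<PR}x_ix_{i+1},\qquad V=\sum_i\big(x_i^2+(1+\Lambda)y_i^2\big).$$

The constant $\Lambda$ is fixed below. Assumption 1 holds with $B=2$, uniformly in $P$ and $R$, and $u=0$ gives $\dot V+l\le0$ everywhere.

Call the agents $kR$, $k=0,\dots,P$, *relays* and write $X_k=x_{kR}$. Set $y_{kR}(0)=1$ and $X_0(0)=s\in\{-1,1\}$, and let all other initial values be zero. Then $|\xi|^2=P+2$, and $|x_i|\le1$ for all admissible inputs.

*Elimination of the other agents.* Apart from the coupling, such an agent contributes

$$Q(x)=\int_0^1(\dot x^2+2x^2)\,dt+2x(1)^2,\qquad x(0)=0.$$

The minimizer $x=Gh$ of $Q(x)-\frac14\langle x,h\rangle$ solves $-\ddot x+2x=h/8$ with $x(0)=0$ and $\dot x(1)+2x(1)=0$. The operator $G$ is compact and self-adjoint on $L_2$, with simple eigenvalues $\frac1{16}>g_1>g_2>\dots>0$. Its normalized first eigenfunction $\varphi$ is a positive multiple of $\sin\omega_1t$ with $\omega_1\in(\pi/2,\pi)$.

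If $\|h\|\le2$, then $\|x\|\le\frac18$ and $Q(x)=\frac18\langle x,h\rangle\le\frac1{32}$. Hence $|x(1)|\le\frac18$ and $\|x\|_\infty\le\frac14$. The boundary value problem gives $\|\dot x\|_\infty\le\frac34$, so the input $\dot x+x$ is admissible.

Fix admissible relay trajectories and minimize over the other agents without input constraints. This strictly convex quadratic problem is solved by $x_i=G(x_{i-1}+x_{i+1})$. Since $2\|G\|<1$, the largest norm $\|x_i\|$ is attained at a relay and is at most one. The minimizer is therefore admissible. Its cost has the form

$$F=\sum_kF_k(X_k)-\tfrac14\sum_{k<P}\langle X_k,\phi(G)X_{k+1}\rangle,\qquad\phi(g)=g\,[(I-gA)^{-1}]_{1,R-1},$$

where $A$ is the adjacency matrix of a path with $R-1$ vertices and $F_k$ is even for $k\ge1$. The power series of $\phi$ has nonnegative coefficients and starts with $g^{R-1}$. Thus

$$\phi(g_1)\ge g_1^{R-1},\qquad0\le\phi(g_j)\le(g_2/g_1)^{R-1}\phi(g_1)\quad(j\ge2). \tag{24}$$

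*Behavior of the relays.* Suppose that $J(\xi,u)\le J^*(\xi)+1$. Changing one relay input changes the terms without $\Lambda$ by at most 4. Hence $\int_0^1\sin^2(e^{-t})\cos X_k\,dt$ is within $5/\Lambda$ of its minimum over the admissible trajectories of that relay.

These trajectories form a compact subset of $C[0,1]$. The only minimizers are $\pm(1-e^{-t})$ for $k\ge1$ and the constant $s$ for $k=0$. Put $\chi_k=\langle X_k,\varphi\rangle$ and $c_0=\frac12\langle1-e^{-t},\varphi\rangle\in(0,1)$. By compactness, $\Lambda$ can be fixed independently of $P$ and $R$ such that $s\chi_0\ge c_0$ and $|\chi_k|\ge c_0$ for all $k$.

*Cost of a sign change.* If $s\chi_P<0$, then $\chi_k\chi_{k+1}\le-c_0^2$ for some $k$. Let $R$ be so large that $(g_2/g_1)^{R-1}\le c_0^2/2$. By (24), reversing the signs of $X_{k+1},\dots,X_P$ lowers $F$ by at least $c_0^2g_1^{R-1}/4$. It follows that $J(\xi,u)-J^*(\xi)\ge c_0^2g_1^R$.

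Now choose

$$P=\lfloor E\rfloor-2\ge E/4,\qquad R=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log(1/g_1)}\Big\rfloor .$$

For sufficiently small $\varepsilon_0$, this $R$ is large enough and

$$\varepsilon J^*(\xi)\le M_J\varepsilon^{1/2}<c_0^2\varepsilon^{1/4}\le c_0^2g_1^R\le1 .$$

Every input satisfying (18) therefore has $\operatorname{sign}\chi_P=s$. The output of agent $PR$ must thus depend on the initial state of agent 0, which takes at least $PR$ rounds. ∎

In this parameter range, $\log(2E/\varepsilon)\le2\log(1/\varepsilon)$. Theorems 1 and 3 thus identify the worst-case number of rounds as $\Theta(E\log(1/\varepsilon))$. The lower bound concerns the cost guarantee (18) and does not apply to stabilization alone.

## 6 Conclusion

For networks with bounded degree, uniformly smooth data, quadratic cost bounds and a local control Lyapunov function, sensitivity-based DMPC with local branching is exponentially stable on the full level set $\Gamma_\alpha$ of central MPC. This holds for every horizon and without a warm start or regularity assumptions on the optimal solution. The number of rounds does not depend on the network size, and for the underlying optimization task it has the optimal order at high accuracy.

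The constants deteriorate with the horizon, and the bounds on the number of branches are too large for direct implementation. Pruning the branches, and determining how many are really needed, are the main open questions.

## Appendix A: Proof of Lemma 1

Neighbors $j,k$ satisfy $\kappa_{ij}\le4\nu\kappa_{ik}$. Hence, if two stacked vectors satisfy $|v_j'|\le C\sum_{k\in\mathcal N_j\cup\{j\}}|v_k|$ for all $j$, then $[v']_i\le C[v]_i$. Applied to (1), this gives

$$[x(t)-x'(t)]_i\le[\xi-\xi']_i+C\int_0^t\big([x-x']_i+[u-u']_i\big)d\tau .$$

Gronwall's inequality yields $[x(t)-x'(t)]_i\le C[w-w']_i$. In particular, $[x(t)]_i\le C[w]_i\le C$.

In the same way, $[\partial_xH]_i\le C([x]_i+[u]_i+[\lambda]_i)$, and Gronwall's inequality in reverse time gives $[\lambda(t)]_i\le C$. Since $|v_i|\le[v]_i$, the quantities $x_i,\dot x_i,\lambda_i$ are bounded by a structural constant.

On this range, $\partial_{x_j}H$ and $\partial_{u_j}H$ are Lipschitz functions of the variables of $j$ and its neighbors, with structural constants. A further application of Gronwall's inequality gives $[\lambda(t)-\lambda'(t)]_i\le C[w-w']_i$, and (13) follows from (7).

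The stacked bound follows from (12) and the Schur test: a nonnegative matrix whose row and column sums are at most $s$ has spectral norm at most $s$. Finally, for $\xi=\xi'$,

$$x(t)-x'(t)=e(t)+\int_0^t\big(f(x,u')-f(x',u')\big)d\tau,$$

and the first argument gives (14). ∎

## Appendix B: Proof of Lemma 2

Let $\bar u$ minimize $J(\xi,\cdot)$ over the compact set of admissible inputs that are constant on the intervals of a uniform grid. The interval means of any admissible input are admissible and converge to it in $L_2$ as the grid is refined. Since $J$ is continuous, $J(\xi,\bar u)$ tends to $J^*(\xi)$. We prove (15) for every grid. Put $w=(\xi,\bar u)$.

*Step 1: Splitting of the cost.* Fix $i$ and $r\in\mathbb N_0$, and let $d_j=d(i,j)$ and $A=\{j:d_j\le r\}$. For $z\in\mathbb X\times\mathcal U$,

$$J(z)-J(z_A)-J(z_{A^c})=\int_0^1\langle\nabla J(sz_A+z_{A^c})-\nabla J(sz_A),z_A\rangle\,ds .$$

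By (13), the modulus of this expression is at most $C\sum_{j\in A,\,k\notin A}\kappa_{jk}\|z_j\|\|z_k\|$. In this sum, $d(j,k)\ge\max\{|d_j-r|,|d_k-r|\}$. Young's inequality and (12) give

$$|J(z)-J(z_A)-J(z_{A^c})|\le C\sum_j2^{-|d_j-r|}\|z_j\|^2. \tag{B1}$$

*Step 2: Comparison.* Switching off the inputs in $A$ gives $w'=(\xi,\bar u_{A^c})$ with $J(w)\le J(w')$. Apply (B1) to $w$ and $w'$, which agree on $A^c$. Since $J(w_A)\ge m_l\|\bar u_A\|^2$ and $J(w_A')\le M_J|\xi_A|^2$ (Appendix F), there is a structural $C_1$ with

$$\|w_A\|^2\le C_1|\xi_A|^2+C_1\sum_j2^{-|d_j-r|}\|w_j\|^2 .$$

Choose $\vartheta\in[3/4,1)$ with $5C_1(1-\vartheta)\le1/2$. Multiply by $(1-\vartheta)\vartheta^r$ and sum over $r\ge0$, using

$$\sum_{r\ge d}(1-\vartheta)\vartheta^r=\vartheta^d,\qquad\sum_{r\ge0}\vartheta^r2^{-|d-r|}\le\vartheta^d\sum_{s\in\mathbb Z}(2/3)^{|s|}=5\vartheta^d .$$

The last term is absorbed by the left-hand side, and

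$$\sum_j\vartheta^{d_j}\|w_j\|^2\le2C_1\sum_j\vartheta^{d_j}|\xi_j|^2 .$$

The Cauchy–Schwarz inequality, (12) and $\kappa_{ij}\le\vartheta^{d_j}$ then give

$$[w]_i^2\le4C_1\sum_j\vartheta^{d_j}|\xi_j|^2. \tag{B2}$$

*Step 3: Pointwise bound.* Let $v$ be the value of $\bar u_i$ on a grid interval $I$. Replace it by $sv$ with $s\in[0,1]$, and call the resulting pair $w^s$. By (13), the associated state and adjoint state of agent $i$ are bounded by $C[w^s]_i\le C[w]_i$. On $I$, the derivative $\partial_{u_i}H$ therefore differs from $\partial_{u_i}l_{ii}(0,sv)$ by at most $C[w]_i$. Integration over $s$ gives

$$0\ge J(w^1)-J(w^0)\ge|I|\big(l_{ii}(0,v)-C|v|[w]_i\big).$$

By (3), $l_{ii}(0,v)\ge m_l|v|^2$. Hence $|v|\le C[w]_i$, and (B2) proves (15). ∎

## Appendix C: Proof of Lemma 3

Let $r\in\mathbb N$. Call a branch *calm* if every agent $j$ with $d(j,\mathcal Q)\le2r+1$ has $|\xi_j|\le\rho$ and a cell contained in $\{\|u_j\|_\infty\le\rho\}$.

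*Step 1: Calm branches are strongly convex.* Let $u,u'$ belong to a calm branch. Write $y=(x,u)$, and let $\Delta$ denote the difference between the quantities belonging to $u$ and $u'$. Let $\bar H$, $\bar F$ and $\bar V$ be the averages of $\partial_y^2H$, $\partial_yf$ and $\nabla^2V$ along the segments joining the respective arguments. Then

$$\Delta(\partial_yH)=\bar H\Delta y+\bar F^{\mathsf T}\Delta\lambda,\qquad\Delta\dot x=\bar F\Delta y .$$

Multiply the first identity by $\Delta y^{\mathsf T}$ and integrate. With (7) and $\Delta x(0)=0$, this gives

$$\langle\Delta(\nabla_uJ),\Delta u\rangle=\Delta x(T)^{\mathsf T}\bar V\Delta x(T)+\int_0^T\Delta y^{\mathsf T}\bar H\Delta y\,d\tau. \tag{C1}$$

Lemma 1 and the degree bound show that $\bar H$ and $\bar V$ have spectral norm at most $C$.

Let $A=\{j:d(j,\mathcal Q)\le r\}$ and $\rho'=\rho+2^{-r}$. If $d(j,\mathcal Q)\le r+1$, then (12) and (13) bound the state, input and adjoint state of agent $j$ by $C\rho'$, for both inputs. The principal submatrices of $\bar H$ and $\bar V$ belonging to $A$ depend only on these agents. They differ in norm by at most $C(\omega(C\rho')+\rho')$ from the corresponding submatrices of $\nabla^2l(0,0)\succeq2m_lI$ and $\nabla^2V(0)\succeq2m_VI$. For a small structural $\rho$ and all large $r$, they are thus bounded below by $m_lI$ and $0$, respectively.

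All agents outside $A$ are excited. In Case G, $\Delta u_{A^c}=0$, and we put $2m=m_l$. In Case A, the input blocks of $\bar H$ are at least $m_uI$, and we put $2m=\min\{m_l,m_u\}$. Since $\bar H$ couples $u_j$ only with $u_j$ and $x_j$, (C1) and Lemma 1 give in both cases

$$\langle\Delta(\nabla_uJ),\Delta u\rangle\ge2m\|\Delta u\|^2-C\|\Delta x_{A^c}\|_\infty\|\Delta u\|. \tag{C2}$$

We bound $\Delta x_{A^c}$ with (14). A quiet agent $j$ has $\|e_j\|_\infty\le C\|\Delta u_j\|$, and its distance from $A^c$ exceeds $r$. An excited agent has $e_j=0$ in Case G. In Case A, it has $e_j(t)=\int_0^t\partial_{u_j}f_{jj}\,\Delta u_j\,d\tau$, where the first factor is bounded and Lipschitz in time and $\Delta u_j$ has zero block means. The complete blocks contribute at most $CM^{-1}\|\Delta u_j\|$ in total, and the last, incomplete block at most $CM^{-1/2}\|\Delta u_j\|$. By (12) and the Schur test,

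$$\|\Delta x_{A^c}\|_\infty\le C(2^{-r}+M^{-1/2})\|\Delta u\| .$$

The constants here and in (C2) do not depend on $r$ or $M$. For large structural $r$ and $M$, the right-hand side of (C2) is at least $m\|\Delta u\|^2$. This is $m$-strong convexity. In particular, $J(\xi,\cdot)$ attains its minimum on the branch.

*Step 2: Choice of $\eta$ and $R_0$.* Put

$$\eta=\frac{\rho^2}{8C_0},\qquad R_0=2r+1+\Big\lceil\frac{\log(1+E/\eta)}{\log(1/\vartheta)}\Big\rceil .$$

Take $\bar u$ from Lemma 2 with $J(\xi,\bar u)\le(1+\varepsilon/8)J^*(\xi)$, where $\bar u=0$ if $\xi=0$. If $d(j,\mathcal Q)\le2r+1$, then (8) fails at an agent within distance $2r+1$ of $j$. Hence

$$\sum_k\vartheta^{d(j,k)}|\xi_k|^2\le\eta+\vartheta^{R_0-2r-1}E\le2\eta .$$

It follows that $|\xi_j|\le\rho/2$ and $\|\bar u_j\|_\infty\le\rho/2$ for these agents.

*Step 3: Rounding to cells.* Let $\bar x$ be the state belonging to $\bar u$, and let $\delta\le\min\{1,\rho/2\}$. For each excited agent $j$ we construct an element $v_j$ of one of its cells with

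$$\|v_j\|_\infty\le\|\bar u_j\|_\infty+\delta,\qquad\sup_t\Big|\int_0^t\big(\psi(\tau,\bar u_j)-\psi(\tau,v_j)\big)d\tau\Big|\le C\delta. \tag{C3}$$

Here $\psi(\tau,\cdot)=(f_{jj},l_{jj})(\bar x_j(\tau),\cdot)$, which is bounded and Lipschitz on $[0,T]\times\mathbb U_j$ by Lemma 1.

In Case G, round $\bar u_j$ pointwise to $Z_j$, which causes an error of at most $C\delta$. Let $k=\lceil1/\delta\rceil$ and group the subintervals into $k$ blocks of $k|Z_j|$ slots. In each block, assign the slots to the values of $Z_j$ by rounding their occupation times up or down to whole slots, preserving the total. Values that do not occur receive no slot. Freezing the time argument of $\psi$ and rounding the occupation times each cause an error of at most $C/k^2$ per block. An incomplete block contributes at most $C/k$. This proves (C3).

In Case A, consider a block on which $\bar u_j$ has the mean $\mu$. Choose $\zeta\in Z_j$ with $|\zeta-(1-\delta)\mu|\le\delta/B$, and set $v_j=(1-\delta)\bar u_j+\zeta-(1-\delta)\mu$ there. This is a convex combination of $\bar u_j$ and a point of $\mathcal B(0,1/B)$, so it is admissible. It has the mean $\zeta$ and satisfies $|v_j-\bar u_j|\le2B\delta$ and $|v_j|\le|\bar u_j|+\delta$, which proves (C3).

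For quiet agents put $v_j=\bar u_j$. By Step 2 and (C3), $v$ belongs to a calm branch $\bar\sigma$. Let $x'$ be its state. By (12), (14) and (C3), $\sum_i\|\bar x_i-x_i'\|_\infty\le C\delta|\mathcal H|$. The derivatives $\partial_{x_i}l$ and $\nabla V_i$ are bounded by $C$ on the relevant range. Changing first the input and then the state in the cost therefore gives

$$J(\xi,v)\le J(\xi,\bar u)+C\delta|\mathcal H|\le\big(1+\varepsilon/8+C\delta\nu^{R_0}\big)J^*(\xi),$$

where (5) and (9) were used. The choice $\delta=c\,\varepsilon\nu^{-R_0}$ with a small structural $c$ completes the proof. ∎

## Appendix D: Proof of Lemma 4

*Step 1: Tracking of the exact trajectories.* This step applies to every branch. For a large structural $\Lambda_0$, define

$$\|x\|_+=\sup_te^{-\Lambda_0t}|x(t)|,\qquad\|\lambda\|_-=\sup_te^{-\Lambda_0(T-t)}|\lambda(t)| .$$

By (10b), the function $Y^q(t)=\max_i|x_i^q(t)|$ satisfies $Y^q(t)\le C+C\int_0^t(Y^q+Y^{q-1})\,d\tau$. For $\Lambda_0\ge4C$, this gives $\|Y^q\|_+\le C+\frac13\|Y^{q-1}\|_+$. Hence $|x_i^q|\le C$ for all $i$ and $q$. Equation (10c) is affine in the adjoint states with bounded coefficients, so the same argument in reverse time gives $|\lambda_i^q|\le C$.

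Let $z^q=(x^q,\lambda^q)$, and let $z(u^q)=(x,\lambda)$ be the exact state and adjoint state for the input $u^q$. This pair satisfies (10b) and (10c) when it is inserted for both iteration indices. On the bounded range just found, the right-hand sides have structural Lipschitz constants. Subtracting the equations and increasing $\Lambda_0$ if necessary, we obtain

$$\|x^q-x\|_+\le\tfrac13\|x^{q-1}-x\|_+,\qquad\|\lambda^q-\lambda\|_-\le\tfrac13\|\lambda^{q-1}-\lambda\|_-+C_2\|x^{q-1}-x\|_+ .$$

In the norm $\|z\|_*=6C_2\|x\|_++\|\lambda\|_-$, the distance to $z(u^q)$ is thus at least halved. Put $e_q=\|z^q-z(u^q)\|_*$ and $s_q=\|u^q-u^{q-1}\|$. With Lemma 1,

$$e_q\le\tfrac12e_{q-1}+Cs_q,\qquad e_q^2\le\tfrac12e_{q-1}^2+C_3s_q^2. \tag{D1}$$

The direction $h^q=\partial_uH(x^{q-1},u^{q-1},\lambda^{q-1})$ in (10a) satisfies

$$\|h^q-\nabla_uJ(\xi,u^{q-1})\|\le Ce_{q-1},\qquad\|h^q-\nabla_uJ(\xi,u^q)\|\le C(e_{q-1}+s_q). \tag{D2}$$

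*Step 2: Proof of (16).* Let $u^\circ$ be the minimizer on $\mathcal K(\bar\sigma)$. Put $b_q=\|u^q-u^\circ\|$ and $G_q=J(\xi,u^q)-J(\xi,u^\circ)\ge0$. For $1\le q\le q_1$, the variational inequality of the projection gives

$$b_q^2-b_{q-1}^2+s_q^2\le-2\gamma\langle h^q,u^q-u^\circ\rangle .$$

Strong convexity gives $\langle\nabla_uJ(\xi,u^q),u^q-u^\circ\rangle\ge G_q+\frac m2b_q^2$. With (D2) and Young's inequality,

$$(1+\gamma m/2)b_q^2+s_q^2+2\gamma G_q\le b_{q-1}^2+\gamma C_4(e_{q-1}^2+s_q^2).$$

Add $\mu=1/(2C_3)$ times the second inequality in (D1), and fix $\gamma$ by $\gamma C_4=\min\{1/2,\mu/4\}$. For

$$W_q=b_q^2+\tfrac34\mu e_q^2,\qquad p=\max\{\tfrac34,(1+\gamma m/2)^{-1}\},$$

the result implies $W_q/p+2\gamma G_q\le W_{q-1}$. Hence $G_q\le p^{q-1}W_0/(2\gamma)$.

The input $u^0$ has the smallest norm in $\mathcal K(\bar\sigma)$, and $e_0\le C\|(\xi,u^0)\|$. By (3) and (5), $W_0\le C\|(\xi,u^\circ)\|^2\le CJ(\xi,u^\circ)$. This proves (16).

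*Step 3: Proof of (17).* On an arbitrary branch, put $S_q=\|(\xi,u^q)\|+e_q$. Projections are nonexpansive, so (D2) and Lemma 1 give $s_q\le\gamma\|h^q\|\le CS_{q-1}$. By (D1), $S_q\le CS_{q-1}$. Quiet agents have $u_i^0=0$, so $S_0^2\le C(|\xi|^2+|\mathcal H|)$.

For $q>q_1$ we have $s_q=0$, and thus $e_{q_2}\le2^{-(q_2-q_1)}S_{q_1}$. The gradients of $l$ and $V$ are Lipschitz and vanish at the origin. The left-hand side of (17) is therefore at most $CS_{q_1}e_{q_2}$, which proves the claim. ∎

## Appendix E: Proof of Lemma 5

Let $\zeta\in\Omega_\beta$, and hold the input $v$ provided by Assumption 2 for a short time $h$. With $S=|\zeta|+|v|$, we have $|x(\tau)-\zeta|\le ChS$ on $[0,h]$. For small $h$, independently of $\zeta$, it follows that

$$\dot V+l\le ChS^2\le Ch\,l(x(\tau),v).$$

Thus $V(x(h))+(1-Ch)\int_0^hl\,d\tau\le V(\zeta)$, and $x(h)\in\Omega_\beta$. Repeating this step gives $J_s^*(\zeta)\le V(\zeta)/(1-Ch)$, and $h\to0$ proves (19).

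Now let $u$ satisfy (18). Following $u$ until a time $t\in[\Delta t,T]$ shows that

$$J^*(x(\Delta t))\le\int_{\Delta t}^tl\,d\tau+J^*_{T-t+\Delta t}(x(t)). \tag{E1}$$

Suppose first that $x$ visits $\Omega_\beta$ during $[\Delta t,T]$, and let $t$ be the last such time. Either $t=T$ or $V(x(T))>\beta$, so $V(x(t))\le V(x(T))$. By (19) and (E1), the left-hand side of (20) is at most $J(\xi,u)\le(1+\varepsilon)J^*(\xi)$.

Otherwise, let $t_1<\Delta t$ be the last time at which $x$ is in $\Omega_\beta$, with $t_1=0$ if there is none. Put $b^2=\beta/M_V$, so that $\mathcal B(0,b)\subset\Omega_\beta$ and $\alpha=\beta+m_lb^2T$. Then

$$J^*(\xi)\le\int_0^{t_1}l\,d\tau+\beta+m_lb^2(T-t_1),\qquad J(\xi,u)\ge\int_0^{t_1}l\,d\tau+\beta+m_l\int_{t_1}^T|x|^2d\tau .$$

The first inequality follows from (19) if there is a visit, and from $J^*(\xi)\le\alpha$ if there is none. By (18),

$$m_l\int_{t_1}^T(|x|^2-b^2)\,d\tau\le\varepsilon J^*(\xi),$$

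and the integrand is positive on $(t_1,T]$. Hence there is $t\in[\Delta t,T]$ with

$$0<|x(t)|^2-b^2\le\frac{\varepsilon J^*(\xi)}{m_l(T-\Delta t)} .$$

The point $\zeta=b\,x(t)/|x(t)|$ lies in $\Omega_\beta$. By (19) and (F1) below,

$$J^*_{T-t+\Delta t}(x(t))\le\beta+C(|x(t)|^2-b^2)\le V(x(T))+\frac{C\varepsilon J^*(\xi)}{T-\Delta t} .$$

Inserting this into (E1) and using (18) proves (20). ∎

## Appendix F: Additional bounds

By Assumption 1, the maps $f$, $\nabla l$ and $\nabla V$ vanish at the origin and are globally Lipschitz, with constants that depend only on $L$ and $\nu$. Gronwall's inequality gives $\|x-x'\|_\infty\le C\|w-w'\|$ for arbitrary initial states. For $s\le T$, it follows that

$$|J_s(w)-J_s(w')|\le C(\|w\|+\|w'\|)\|w-w'\| .$$

In particular, $J_s(w)\le M_J\|w\|^2$ for a structural $M_J$, and $u=0$ gives the upper bound in (5). Since $J_s(w)\ge m_l\|u\|^2$, only inputs with $\|u\|\le C|\xi|$ matter in $J_s^*(\xi)$. Consequently,

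$$|J_s^*(\xi)-J_s^*(\zeta)|\le C(|\xi|+|\zeta|)\,|\xi-\zeta|. \tag{F1}$$

For $t\le s\le T$, the dynamics give $|\xi|\le|x(t)|+C\int_0^s(|x|+|u|)\,d\tau$. Squaring, integrating over $t\in[0,s]$ and using (3) yields

$$\int_0^sl(x,u)\,d\tau\ge c\,s\,|\xi|^2 .$$

The choices $s=T$ and $s=\Delta t$ prove the remaining inequalities in (5), and almost optimal inputs show that $a\le1$. None of these constants depends on $B$ or $N$.
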